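# A Short Proof That Gaussian Quadrature Learns One-Parameter Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Gandhi and Borns-Weil, which concerns mixtures of $k$ members of a one-parameter family whose $r$th moment has degree $r$ in the parameter. Exactly $2k-1$ moments are needed to determine such a mixture, and Gaussian quadrature on the estimated moments learns it efficiently when it is separated and subexponential. We give a short, self-contained proof. The stability of quadrature follows from one identity used twice, with no matrix perturbation theory, determinant expansion, or projection onto the moment space. The proof also improves the dependence of the sample size on the separation $\epsilon_1$ from $\epsilon_1^{4-8k}$ to $\epsilon_1^{2-4k}$.

## 1. Introduction

**Background.** The method of moments, which goes back to Pearson [1], fits a mixture by matching its moments to those of a sample. For Poisson distributions, exponentials, and Gaussians of fixed variance, the moments of a mixture determine the moments of the finite distribution on its parameters (see Lindsay [2]). That distribution can then be recovered by Gaussian quadrature, known in this setting as Prony's method [3]. The difficulty is to show that this still works when the moments are only estimates.

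In 2016, Gandhi and Borns-Weil [4, Theorem 4.8] gave such a guarantee. It rests on a comparison of two separated finite distributions [4, Theorem 4.4], proved by treating a difference in points and a difference in weights as separate cases. Applying the comparison also requires that the estimated moments come from a finite distribution that is itself separated and bounded. This step is not supplied there.

Later work handles noise in two ways. The first is to change the algorithm. Wu and Yang [5] project onto the moment space by semidefinite programming, prove moment comparison theorems in Wasserstein distance, and convert that distance into parameter error. Fan and Li [6] regularize Prony's method and analyze it with Schur polynomials and a transportation inequality. Both also treat mixtures with no separation, which we do not.

The second is to follow the error through each stage of the computation. Kim, Koehler, Moitra, Mossel, and Ramnarayan [7] do this for a matrix pencil and a Vandermonde system. Gordon, Mazaheri, Rabani, and Schulman [8] do it for a Hankel matrix, its kernel vector, the resulting roots, and a Vandermonde system. Both lose powers of the separation. The closest result to ours is by Katz, Diab, and Batenkov [9], who obtain the optimal powers for Prony's method with clustered points on the unit circle. They expand a perturbed Hankel determinant to all orders using compound matrices, and then apply Rouché's theorem.

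**Our results.** We prove the learning theorem of [4], for the same algorithm, in a stronger form. A mixture is called $\epsilon_1$-*separated* if its weights and the gaps between its parameters are all at least $\epsilon_1$.

**Theorem 4.3, Restated.** *Fix $k$ and a one-parameter family whose $r$th moment is a polynomial of degree $r$ in the parameter. Let $X$ be an $\epsilon_1$-separated mixture of $k$ members that are subexponential with parameter $\gamma\ge1$. For $0<\epsilon_2\le\epsilon_1$, Gaussian quadrature on moments estimated from*

$$O\left(\epsilon_2^{-2}\,\epsilon_1^{2-4k}\,\gamma^{4k-2}\lceil\log(1/\delta)\rceil\right)$$

*samples recovers all parameters and weights to $\pm\epsilon_2$ with probability at least $1-\delta$.*

The original has $\epsilon_1^{4-8k}$ in place of $\epsilon_1^{2-4k}$, and also assumes that the parameters are bounded by $1/\epsilon_1$. We recover the comparison theorem of [4] with a better exponent (Corollary 2.6), as well as the count of $2k-1$ moments (Corollary 3.2). The results of [4] on families with several parameters are separate from its learning theorem, and we do not revisit them.

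All of the stability analysis is in Theorem 2.4. Let $Q$ be the polynomial whose roots the algorithm outputs, and let $u_i$ be the Lagrange polynomial of a true point $x_i$ of weight $p_i$. The estimated integral of $u_iQ$ is zero, while its true integral is $p_iQ(x_i)$. With one scaling of $Q$, this forces a root near every $x_i$. With another, it gives a nearly diagonal matrix whose row sums are the true weights and whose column sums are nearly the computed ones.

Several ingredients have precedents:

- Testing against a polynomial that vanishes at all points but one is the method of [4].
- Bounding a Lagrange polynomial factor by factor goes back to Gautschi [10].
- Comparing the coefficients of a polynomial with its value at the center of a root-free disc is used in [8] to bound a Hankel eigenvalue.
- The weight error is expressed in [9] through the computed Lagrange polynomials at the true points.

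Our contribution is to apply the test before anything is known about $Q$, and to let that single estimate give the existence, the points, and the weights of the quadrature. The exact moment count and the sampling estimate are standard, and we prove them for completeness.

## 2. Finite Distributions

In this section, we first recall what exact moments determine and then treat inexact ones. We write $M_r$ for the $r$th moment. A *distribution on $k$ points* has $k$ distinct real points with positive weights. The *Lagrange basis* of distinct points $z_1,\dots,z_n$ is

$$h_i(x)=\prod_{l\ne i}\frac{x-z_l}{z_i-z_l},$$

and every polynomial $f$ of degree less than $n$ equals $\sum_i f(z_i)h_i$.

**Proposition 2.1.** *Two distributions on at most $k$ points with the same first $2k-1$ moments are equal.*

*Proof.* Choose distinct $z_1,\dots,z_{2k}$ containing both supports. The mass at $z_i$ is the integral of $h_i$, which has degree $2k-1$. □

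The Schur polynomial criterion in the introduction of [4] follows in the same way. For exponents $0=a_0<\dots<a_{2k-1}$, the determinant of $(z_i^{a_j})$ is the Vandermonde determinant times a Schur polynomial. When that polynomial is nonzero, the moments $M_{a_j}$ determine the masses.

The number $2k-1$ cannot be lowered, by a classical construction given in Appendix A.

**Proposition 2.2.** *For any real $z_1<\dots<z_{2k}$, there are distributions on the odd-indexed and on the even-indexed points with the same first $2k-2$ moments.*

We now define quadrature for numbers that need not be the moments of any distribution.

**Definition 2.3.** Given real $m_0,\dots,m_{2k-1}$, let $\widehat L$ be the linear functional on polynomials of degree at most $2k-1$ with $\widehat L(x^r)=m_r$. A *quadrature polynomial* is a nonzero real polynomial $Q$ of degree at most $k$ such that

$$\widehat L(fQ)=0\quad\text{whenever }\deg f<k.$$

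One always exists, since these are $k$ homogeneous linear conditions on $k+1$ coefficients. We say that *the quadrature exists* if $Q$ is unique up to scaling and has $k$ distinct real roots $y_1,\dots,y_k$. These roots are its *points*. Its *weights* are $q_j=\widehat L(v_j)$, where $v_1,\dots,v_k$ is the Lagrange basis of the $y_j$.

Applying $\widehat L$ to $x^r=\sum_j y_j^rv_j$ shows that the weights solve the usual Vandermonde system $\sum_j q_jy_j^r=m_r$ for $0\le r<k$.

**Theorem 2.4.** *Let $0<\Delta\le R$. Let $F$ have weights $p_1,\dots,p_k$ at points $x_1,\dots,x_k\in[-R,R]$ that are at least $\Delta$ apart. Suppose that $|m_r-M_r(F)|\le\eta R^r$ for $0\le r\le 2k-1$, and that*

$$\theta:=(8R/\Delta)^{2k-1}\eta<\min_i p_i.$$

*Then the quadrature exists and, after relabeling, satisfies*

$$|x_i-y_i|\le\frac{k\Delta\theta}{3p_i},\qquad |p_i-q_i|\le k\theta\qquad(1\le i\le k).$$

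*Proof.* Let $E(f)=\sum_i p_if(x_i)-\widehat L(f)$. The norm $\|\sum_r c_rx^r\|=\sum_r|c_r|R^r$ on complex polynomials is submultiplicative, and $|E(f)|\le\eta\|f\|$. Call a linear polynomial *tame* if its norm is at most $8R/\Delta$. Thus $|E(f)|\le\theta$ whenever $f$ is a product of at most $2k-1$ tame factors. If $|a|\le 4R/3$ and $z\in\mathbb C$ satisfies $|a-z|\ge\Delta/3$, then $(x-z)/(a-z)$ is tame, because

$$\frac{R+|z|}{|a-z|}\le 1+\frac{R+|a|}{|a-z|}\le\frac{8R}{\Delta}.\tag{1}$$

In particular, each member $u_i$ of the Lagrange basis of $x_1,\dots,x_k$ is a product of $k-1$ tame factors. Let $Q$ be any quadrature polynomial. Every scalar multiple $g$ of $Q$ has $\widehat L(u_ig)=0$, so $p_ig(x_i)=E(u_ig)$. Hence

$$p_i|g(x_i)|\le\theta\quad\text{if $g$ is a scalar multiple of $Q$ and a product of at most $k$ tame factors.}\tag{2}$$

*Step 1: Locating the roots.* Suppose that $Q$ has no complex root in the disc $|z-x_i|<\Delta/3$. Then

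$$g(x)=\frac{Q(x)}{Q(x_i)}=\prod_{z}\frac{x-z}{x_i-z},$$

where $z$ runs over the roots with multiplicity, is a product of tame factors by (1). So (2) gives $p_i\le\theta$, a contradiction.

Each of these $k$ disjoint discs therefore contains a root. It follows that $Q$ has degree $k$ and exactly one root $y_i$ in the $i$th disc. This root is real, since its conjugate is a root in the same disc. Also, $Q$ is unique up to scaling, since two distinct monic quadrature polynomials would differ by one of degree less than $k$.

*Step 2: Bounding the errors.* The $y_j$ lie in $[-4R/3,4R/3]$ and are at least $\Delta/3$ apart, so $v_j$ is a product of $k-1$ tame factors by (1). The factor $3(x-y_j)/\Delta$ has norm at most $7R/\Delta$, so it is tame as well. Put $A_{ij}=p_iv_j(x_i)$. Taking $g=3(x-y_j)v_j/\Delta$ in (2) gives

$$|A_{ij}|\,|x_i-y_j|\le\Delta\theta/3.\tag{3}$$

Since $\sum_jv_j=1$ and $\widehat L(v_j)=q_j$, the row and column sums of $A$ are

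$$\sum_jA_{ij}=p_i,\qquad\sum_iA_{ij}=q_j+E(v_j).$$

The root nearest to $x_i$ is $y_i$, so

$$p_i|x_i-y_i|\le\sum_j|A_{ij}|\,|x_i-y_j|\le k\Delta\theta/3.$$

For $i\ne j$ we have $|x_i-y_j|\ge2\Delta/3$, so (3) gives $|A_{ij}|\le\theta/2$. Subtracting the $i$th column sum from the $i$th row sum, we get

$$|p_i-q_i|=\Big|\sum_{j\ne i}(A_{ij}-A_{ji})+E(v_i)\Big|\le(k-1)\theta+\theta=k\theta.\qquad\square$$

We never assumed that the $m_r$ are the moments of a distribution. For small errors, this is now a consequence.

**Claim 2.5.** *If moreover $m_0=1$ and $k\theta<\min_ip_i$, then the quadrature is a distribution on $k$ points with moments $m_0,\dots,m_{2k-1}$.*

*Proof.* We have $q_i\ge p_i-k\theta>0$. If $\deg f\le2k-1$, then $f-\sum_jf(y_j)v_j$ vanishes at every $y_j$, so it is $Q$ times a polynomial of degree less than $k$. Hence $\widehat L(f)=\sum_jq_jf(y_j)$. □

We also obtain the comparison theorem [4, Theorem 4.4], with exponent $4k-3$ in place of $4k-2$ and with no separation or boundedness assumed of the second distribution. It is not needed for the algorithm.

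**Corollary 2.6.** *Let $0<\epsilon_2\le\epsilon_1$. Let $F$ have $k$ points $x_i\in[-1/\epsilon_1,1/\epsilon_1]$, at least $\epsilon_1$ apart, with weights $p_i\ge\epsilon_1$. Let $F'$ have $k$ points $x_i'$ with weights $p_i'$. If*

$$\sum_i\left(|x_i-x'_{\pi(i)}|+|p_i-p'_{\pi(i)}|\right)\ge\epsilon_2$$

*for every permutation $\pi$, then*

$$D:=\max_{1\le r\le2k-1}|M_r(F)-M_r(F')|\ge\frac{\epsilon_1^{4k-3}\epsilon_2}{2k^2\,8^{2k-1}}.$$

*Proof.* Take $m_r=M_r(F')$, $R=1/\epsilon_1$, and $\Delta=\epsilon_1$. Since $R\ge1$ and the zeroth moments agree, we may take $\eta=\epsilon_1D$, so that $\theta=8^{2k-1}\epsilon_1^{3-4k}D$. If the conclusion fails, then $\theta<\epsilon_2/(2k^2)<\epsilon_1$ and Theorem 2.4 applies. Now $\prod_j(x-x_j')$ is a quadrature polynomial, and its weights are the $p_j'$. For some $\pi$, the sum in the hypothesis is therefore at most $2k^2\theta<\epsilon_2$, a contradiction. □

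## 3. One-Parameter Families

In this section, we pass from mixtures to finite distributions by the triangular change of basis used in [2, 4]. We keep the notation of [4].

**Definition 3.1.** Let $\mathcal C$ be the class of families $C=\{Y_\lambda\}$, indexed by a real parameter, such that $M_r(Y_\lambda)$ is a polynomial of degree exactly $r$ in $\lambda$ for each $r\ge0$. A $(\mathcal C,k)$-*mixture* $X$ draws from $Y_{\lambda_i}\in C$ with probability $w_i>0$, for distinct $\lambda_1,\dots,\lambda_k$. We write $\mathrm{IF}(X)$ for the finite distribution with weight $w_i$ at $\lambda_i$.

The moment polynomials of orders $0,\dots,r$ form a basis of the polynomials of degree at most $r$. So there are constants $t_{rs}$, depending only on $C$ and with $t_{rr}\ne0$, such that

$$\lambda^r=\sum_{s=0}^rt_{rs}M_s(Y_\lambda),\qquad\text{and hence}\qquad M_r(\mathrm{IF}(X))=\sum_{s=0}^rt_{rs}M_s(X).\tag{4}$$

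**Corollary 3.2.** *A mixture of $k$ members of $C\in\mathcal C$ is determined among such mixtures by its first $2k-1$ moments. If $C$ has at least $2k$ parameter values, the first $2k-2$ moments do not suffice.*

*Proof.* The system (4) is triangular and invertible. Thus two mixtures share their first $n$ moments exactly when their finite distributions do, and Proposition 2.1 gives the first statement. For the second, apply Proposition 2.2 to $2k$ parameter values. The two resulting mixtures share $2k-2$ moments, and by Proposition 2.1 they differ in the next. □

## 4. Learning $(\mathcal C,k)$-Mixtures from Samples

In this section, we combine Theorem 2.4 with a standard estimate of the moments.

**Definition 4.1.** A distribution is *subexponential with parameter $\gamma$* if $M_s\le(s\gamma)^s$ for all $s\ge1$.

A mixture inherits this property from its components.

---

**Algorithm 4.1** (Gandhi and Borns-Weil [4])

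**Input:** A family $C\in\mathcal C$, the number $k$, and $GN$ independent samples from $X$, split into $G$ groups of size $N$.

**Output:** Estimates $\widehat\lambda_i$ and $\widehat w_i$ of the parameters and weights.

1. For $0\le s\le2k-1$, let $\widehat M_s$ be the median over the groups of the empirical $s$th moment.
2. Set $m_r=\sum_{s=0}^rt_{rs}\widehat M_s$ for $0\le r\le 2k-1$.
3. Compute a quadrature polynomial of $m_0,\dots,m_{2k-1}$, and let $\widehat\lambda_1,\dots,\widehat\lambda_k$ be its roots.
4. Solve $\sum_j\widehat w_j\widehat\lambda_j^{\,r}=m_r$, $0\le r<k$, for the weights.

---

The cost is $O(kGN+k^3)$ operations and the roots of one polynomial of degree $k$. As in [4], we treat arithmetic and root finding as exact.

Step 1 is the median-of-means estimator, used for this purpose in [4, 11]. Its short analysis is in Appendix A.

**Proposition 4.2.** *Let $X$ be subexponential with parameter $\gamma$, and let $\eta>0$ and $0<\delta<1$. If $N\ge64k(4k)^{4k}\eta^{-2}$ and $G\ge\log(1/\delta)$, then with probability at least $1-\delta$,*

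$$|\widehat M_s-M_s(X)|\le\eta\gamma^s\qquad(1\le s\le2k-1).$$

**Theorem 4.3.** *For each $C\in\mathcal C$ and each $k$, there is a constant $K$ with the following property. Let $X$ be an $\epsilon_1$-separated mixture of $k$ members of $C$, each subexponential with parameter $\gamma\ge1$. Let $0<\epsilon_2\le\epsilon_1$ and $0<\delta<1$, and suppose that*

$$N\ge K\epsilon_2^{-2}(\gamma/\epsilon_1)^{4k-2},\qquad G\ge\log(1/\delta).$$

*Then with probability at least $1-\delta$, Algorithm 4.1 outputs a distribution on $k$ points that, after relabeling, satisfies $|\widehat\lambda_i-\lambda_i|<\epsilon_2$ and $|\widehat w_i-w_i|<\epsilon_2$ for all $i$.*

*Proof.* Let $B=\max_{0\le r\le2k-1}\sum_s|t_{rs}|$, so that $B\ge t_{00}=1$. We apply Theorem 2.4 to $F=\mathrm{IF}(X)$ with

$$R=2B\gamma,\qquad\Delta=\epsilon_1,\qquad\eta=\frac{\epsilon_2}{2k}\left(\frac{\epsilon_1}{8R}\right)^{2k-1}.$$

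Here $\Delta\le1\le R$ and $k\theta=\epsilon_2/2<\min_iw_i$. Each component has $|M_1|\le\sqrt{M_2}\le2\gamma$, so (4) with $r=1$ gives $|\lambda_i|\le R$.

With $K=256k^3(4k)^{4k}(16B)^{4k-2}$, the hypothesis on $N$ is that of Proposition 4.2. On the event given there, $m_0=1$ and (4) yields

$$|m_r-M_r(F)|\le B\eta\gamma^r\le\eta R^r\qquad(1\le r\le2k-1).$$

Since $w_i\ge\Delta$, Theorem 2.4 bounds every error by $k\theta<\epsilon_2$. By Claim 2.5, the output is a distribution on $k$ points. □

The group size in [4] is a constant times $\epsilon_2^{-2}\epsilon_1^{4-8k}\gamma^{4k-2}$. With the constant $K$, this meets our hypothesis because $\epsilon_1\le1$. So Theorem 4.3 contains [4, Theorem 4.8].

In [4], our step 3 is carried out by the three-term recurrence for orthogonal polynomials. (We read the index $2k$ in its root-finding step as $k$, the last degree it computes.) This gives the same output. In monic form, the recurrence needs no integration range and divides only by numbers $\widehat L(f^2)$ with $f$ real, monic, and of degree less than $k$. On the event above, these are positive by Claim 2.5. The recurrence therefore reaches a polynomial of degree $k$ orthogonal to all lower degrees, which is the unique monic quadrature polynomial.

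## 5. Future Work

Our proof bounds every linear factor by the same quantity $8R/\Delta$. This is wasteful when the points form several distant clusters, and it would be interesting to know whether tracking the factors individually recovers the cluster-by-cluster bounds of [9]. The argument also relies on factoring a polynomial in one variable, and we do not know an equally short analysis for families with two parameters.

## A. Proofs of Standard Results

*Proof of Proposition 2.2.* Let $c_i=\prod_{l\ne i}(z_i-z_l)^{-1}$ be the leading coefficient of $h_i$. These numbers are nonzero and alternate in sign. Comparing coefficients of $x^{2k-1}$ in $x^r=\sum_iz_i^rh_i$ gives $\sum_ic_iz_i^r=0$ for $0\le r\le2k-2$. So the masses $|c_i|$ on the odd-indexed points and on the even-indexed points have the same total and the same first $2k-2$ moments. Dividing by that total gives the two distributions. □

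*Proof of Proposition 4.2.* For $1\le s\le2k-1$, the empirical $s$th moment of one group has mean $M_s(X)$ and variance at most

$$M_{2s}(X)/N\le(4k)^{4k}\gamma^{2s}/N.$$

By Chebyshev's inequality, it misses $M_s(X)$ by more than $\eta\gamma^s$ with probability at most $1/(64k)$. Call a group *bad* if this happens for some $s$. Each group is bad with probability at most $1/32$, independently of the others. The probability that at least half of the groups are bad is therefore at most

$$2^G\,32^{-G/2}=8^{-G/2}\le e^{-G}\le\delta.$$

When fewer than half are bad, every median lies in the required interval. □
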